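# A Short Proof that m-A\* is Optimally Efficient for Consistent Heuristics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithm m-A\* of Dechter and Flerova searches a weighted graph for its m cheapest solution paths. Their main theorem is that, given a consistent heuristic, every exact algorithm that discovers the graph by expanding nodes must expand each node that m-A\* surely expands. We prove this in one paragraph, using neither the behavior of m-A\* nor any earlier result. We also derive soundness and completeness from a single exchange argument, for admissible heuristics and under the usual finiteness conditions, when m-A\* retains the m cheapest paths to each node. Finally, we show that with a heuristic that is only admissible, the efficiency theorem holds on trees and fails on general graphs.

## 1 Introduction

Best-first search can be continued past its first solution in order to list the m best. Dechter and Flerova [2] analyzed this procedure under the name m-A\* and extended to it the main guarantees of A\*. The central one is optimal efficiency. For a consistent heuristic, no exact algorithm that explores the graph by node expansions can skip a node that m-A\* surely expands.

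Their proof attaches a new goal to a skipped node. It calibrates the new arc against the nodes expanded by m-A\*, imports from [4] that the heuristic stays admissible, and then follows m-A\* on the enlarged graph. We keep the new goal and remove the other three steps. The competing algorithm returns the same list on both graphs, and the definition of an m-best list already gives the required inequality.

Section 3 contains this proof. It also contains a short proof that m-A\* is correct for admissible heuristics, under the finiteness condition of Section 2, so that nothing is taken from [2] on trust. Section 4 compares the arguments with earlier ones.

## 2 Background

An *instance* consists of a directed graph $G$, a start node $n_0$, a set of goals, real arc costs $c\ge 0$, and a heuristic $h\ge0$ that vanishes at goals. Each node has finitely many outgoing arcs, and goals have none. We assume that either $G$ is finite, or it has at least $m$ solutions and its arc costs are bounded below by a positive constant. This condition serves only to make the search terminate.

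A *path* starts at $n_0$ and may repeat nodes. A *solution* is a path that ends at a goal. We write $g$ for the total cost of a sequence of arcs, and $f(\pi)=g(\pi)+h(n)$ for a path $\pi$ ending at $n$. The heuristic is *admissible* if $h(n)\le g(\sigma)$ whenever $\sigma$ leads from $n$ to a goal. It is *consistent* if $h(n)\le c(n,n')+h(n')$ on every arc. Summing along $\sigma$ shows that consistency implies admissibility.

An *m-best list* is a list of distinct solutions in order of cost. Either it has $m$ entries and omits no solution cheaper than the last, or it has fewer entries and omits no solution at all. Its *bound* is the cost of its $m^{th}$ entry, or $\infty$ if there is none. This number is the $m^{th}$ smallest solution cost of the instance, denoted $C_m^*$. By definition,

$$\text{a solution omitted from an m-best list costs at least the bound of the list.}\tag{1}$$

As in [2], a path is *dominated* by $C^*_m$ if all its prefixes, itself included, have $f<C_m^*$. A node is *surely expanded* if such a path ends at it. If that node is a goal, then by (1) the path belongs to every m-best list, so only non-goal nodes need attention.

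A *search algorithm* initially knows only $n_0$, with its heuristic value and goal status. It learns about the instance only by expanding nodes it has seen. An expansion reveals the outgoing arcs and their costs, together with the heuristic value and goal status of each child. We take algorithms to be deterministic. A randomized algorithm that never errs is covered by fixing its random choices.

## 3 Best-First Search for the m Best Solutions

### 3.1 Algorithm m-A\*

Figure 1 states the algorithm in terms of paths. A path is *stored* if it is in OPEN or CLOSED. Discarding a path does not affect extensions of it that were already generated.

```
1. Generate the trivial path at n0 and place it in OPEN.
2. Stop if m solutions have been output or OPEN is empty.
3. Move a path π of least f from OPEN to CLOSED (ties are arbitrary).
4. If π is a solution, output it. Otherwise expand its last node:
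   for each outgoing arc e, generate πe and place it in OPEN.
   Whenever this leaves m+1 stored paths ending at one node, discard
   a costliest one of them, choosing πe in case of a tie.
5. Return to step 2.
```
Fig. 1: Algorithm m-A\*

No path is generated twice, since a path is generated only when its parent is selected. At each node the stored paths are the $m$ cheapest generated so far, or all of them if there are fewer. Hence

$$\text{if a path has been discarded, then } m \text{ stored paths end at the same node and cost no more.}\tag{2}$$

The discarding rule is step 7a of [2], prescribed there for inconsistent heuristics. It is needed for consistent ones too.

*Example 1.* Let $m=1$ and $h=0$. Take a goal $t$ and arcs $(n_0,t)$, $(n_0,a)$, $(a,t)$ of costs 3, 1, 1. Step 7 of [2], which always rejects the later copy of a node once $m$ copies exist, returns the solution of cost 3. Figure 1 returns the solution of cost 2.

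We prove the following properties.

1. Soundness and completeness, for admissible $h$ (Section 3.2).
2. Optimal efficiency, for consistent $h$ (Section 3.3).
3. At most $m$ expansions per node, for consistent $h$ (Section 3.4).

### 3.2 m-A\* is Sound and Complete

Call a solution *pending* if it has not yet been output.

**Proposition 1.** *Let $h$ be admissible. Suppose that at step 2 fewer than $m$ solutions have been output and $\tau$ is pending. Then OPEN contains a path with $f\le g(\tau)$.*

*Proof.* Consider the pairs $(\pi,\sigma)$ such that $\pi$ has been generated and $\pi\sigma$ is a pending solution of cost at most $g(\tau)$. The trivial path followed by $\tau$ is one such pair. Choose a pair in which $\sigma$ has the fewest arcs.

We may take $\pi$ to be stored. Indeed, if it was discarded, append $\sigma$ to the $m$ paths given by (2). This yields $m$ distinct solutions of cost at most $g(\tau)$, and one of them must be pending.

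Now $\pi$ is not in CLOSED. If it were, then either $\sigma$ would be empty and $\pi\sigma$ already output, or $\pi$ would have been expanded and the first arc of $\sigma$ could be moved to $\pi$. So $\pi$ is in OPEN, and admissibility gives $f(\pi)\le g(\pi\sigma)\le g(\tau)$. ∎

**Theorem 1 (soundness and completeness).** *If $h$ is admissible, m-A\* terminates and its output is an m-best list.*

*Proof.* A solution has $f=g$, and is selected only when this value is least in OPEN. By Proposition 1, each output is therefore a cheapest pending solution. By the same proposition, if OPEN empties before $m$ outputs, nothing is pending.

For termination, suppose first that $G$ is finite. Once $m$ paths to a node are stored, a new one is retained only in place of a strictly costlier one. This happens finitely often, because a finite graph has finitely many distinct path costs below any bound. So only finitely many paths are ever retained.

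If $G$ is infinite, fix $m$ solutions and let $C$ be their largest cost. One of them is pending at every selection, so every selected path has $g\le f\le C$. There are finitely many such paths, since branching is finite and arc costs are bounded away from zero. ∎

### 3.3 m-A\* is Optimally Efficient

The proof of the main theorem does not use Sections 3.1 and 3.2.

**Theorem 2 (m-optimal efficiency).** *Let $B$ be a search algorithm that returns an m-best list on every instance with a consistent heuristic. On each such instance, $B$ expands every non-goal node at which some path with $f<C_m^*$ ends. In particular, it expands every surely expanded non-goal node.*

*Proof.* Suppose $B$ returns the list $L$ without expanding the non-goal node $n$, and let $\pi$ be any path to $n$. Given $\varepsilon>0$, add a new goal $t$ with $h(t)=0$ and an arc $(n,t)$ of cost $h(n)+\varepsilon$. The new arc satisfies the consistency inequality, so $h$ remains consistent. Only an expansion of $n$ could reveal the change, so $B$ again returns $L$, which is thus an m-best list of the new instance. The list $L$ has bound $C_m^*$ and omits the solution $\pi t$, whose cost is $f(\pi)+\varepsilon$. By (1), $f(\pi)+\varepsilon\ge C_m^*$. Since $\varepsilon$ is arbitrary, $f(\pi)\ge C_m^*$. ∎

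The guarantee of $B$ is used only on the given instance and on its extensions by one goal and one arc of positive cost. The theorem therefore also applies to algorithms that are guaranteed only for finite graphs, or only for positive costs.

### 3.4 m-A\* for Consistent Heuristics

The term "surely expanded" is now justified by the two theorems.

**Corollary 1.** *If $h$ is consistent, then under any tie-breaking rule m-A\**

1. *expands every surely expanded non-goal node;*
2. *selects no path with $f>C_m^*$;*
3. *expands each node at most $m$ times.*

*Proof.* By Theorem 1 we may take $B$ to be m-A\* in Theorem 2, which gives item 1.

If $C_m^*$ is finite, some solution of cost at most $C_m^*$ is pending at every selection. Proposition 1 then gives item 2.

By consistency, $f$ does not decrease when a path is extended. So once $\pi$ is selected, every later path to the same node costs at least $g(\pi)$ and cannot displace it. Thus no path leaves CLOSED, which holds at most $m$ paths to each node. This gives item 3. ∎

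Theorem 2 concerns which nodes are expanded, not how often. An algorithm that remembers successor lists need never expand a node twice.

### 3.5 The Case of Inconsistent Heuristics

Dechter and Flerova assume consistency in specifying their algorithm and in proving the efficiency theorem, but do not repeat it in the theorem's statement. It can be dropped on trees, but not in general.

**Proposition 2.** *Consider search algorithms that return an m-best list on every instance with an admissible heuristic.*

1. *If $h$ is admissible and $G$ is a tree rooted at $n_0$, each of them expands every surely expanded non-goal node.*
2. *For every $m$, one of them skips a surely expanded non-goal node on some finite instance with an admissible heuristic.*

*Proof.* For item 1, suppose the non-goal node $n$ is skipped. Let $\pi$ be the path to $n$, and let $F$ be the largest value of $f$ on its prefixes. Repeat the proof of Theorem 2, giving the new arc the cost $F-g(\pi)+\varepsilon$. Only nodes on $\pi$ can reach $t$. If the prefix $\pi'$ ends at $p$, the route from $p$ to $t$ costs $F+\varepsilon-g(\pi')>h(p)$, so $h$ remains admissible. By (1), $F+\varepsilon\ge C_m^*$ for all $\varepsilon>0$. Hence $\pi$ is not dominated.

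For item 2, take goals $t_1,\dots,t_m$ and two further nodes $n$ and $p$. The arcs $(n_0,n)$, $(n_0,p)$ and $(p,n)$ cost 1. The arcs $(n,t_1)$ and $(n_0,t_i)$, for all $i$, cost 2. Put $h(p)=3$ and $h=0$ elsewhere. This heuristic is admissible, $C_m^*=2$, and $n$ is surely expanded.

Let $B$ expand $n_0$ and then $p$, restarting as m-A\* if anything it sees differs from this instance. If nothing differs, $B$ returns the $m$ one-arc solutions without expanding $n$. This answer is correct on every admissible instance with the same observations. A solution beginning with $(n_0,p)$ costs at least $1+h(p)=4$. Every route from $n$ to a goal costs at least $h(p)-1=2$, so a solution beginning with $(n_0,n)$ costs at least 3. ∎

## 4 Earlier Work on Optimal Efficiency and the m Best Solutions

The algorithm, Theorems 1 and 2, and Corollary 1 are due to Dechter and Flerova [2], with later versions in [3, 6]. Our step-by-step comparison is with [2].

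**Optimal efficiency.** Attaching a goal to a skipped node is the construction of Dechter and Pearl [4], which descends from Hart, Nilsson and Raphael [8]. It has been developed for bidirectional search [5] and for cost algebras [9]. Haeupler et al. [7] give a similarly brief argument for Dijkstra's algorithm and a single solution. We claim no novelty for the construction. The simplification lies in what the m-best theorem turns out not to need:

- The proof in [2] fixes a rank $j$, the set $E_j$ of nodes surely expanded before the $j^{th}$ solution, the maximum $D$ of $f$ on that set, and an offset $\delta=(C_j^*-D)/2$. None of these occurs here, and $m$ enters only through (1).
- That proof cites [4] for admissibility on the enlarged graph. Here consistency is checked on one arc.
- That proof follows m-A\* on the enlarged graph to find the missed solution. Here the solution is written down, so no property of m-A\* is needed.

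**Soundness and completeness.** The argument in [2] starts from the assertion, given without proof, that each remaining best solution has a node in OPEN. It continues with a second proposition and an induction on rank, and a further induction underlies the bound on repeated expansions. Our Proposition 1 replaces this chain, and it handles discarding and ties by allowing the pending solution to change. It combines two classical ideas. One is the frontier argument for A\* [8]. The other is that a prefix may be exchanged for any of $m$ no costlier ones, as in the k-best dynamic programming of Bellman and Kalaba [1] and the n-best search of Mohri and Riley [11].

**Inconsistent heuristics.** The example in Proposition 2 adapts to $m$ solutions a phenomenon known for $m=1$ from Mérő [10] and from Dechter and Pearl [4].

## 5 Conclusion

For consistent heuristics, the optimal efficiency of m-A\* follows from one added arc and the definition of an m-best list. For admissible heuristics, its soundness and completeness follow from one exchange of prefixes and a routine termination check. The efficiency theorem extends to admissible heuristics on trees, but not on general graphs.

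## References

1. R. Bellman and R. Kalaba. On kth best policies. *Journal of the SIAM*, 8(4):582–588, 1960.
2. R. Dechter and N. Flerova. Heuristic search for m best solutions with applications to graphical models. University of California Irvine, publication R184, 2011.
3. R. Dechter, N. Flerova, and R. Marinescu. Search algorithms for m best solutions for graphical models. In *AAAI*, 2012.
4. R. Dechter and J. Pearl. Generalized best-first search strategies and the optimality of A\*. *Journal of the ACM*, 32(3):505–536, 1985.
5. J. Eckerle, J. Chen, N. Sturtevant, S. Zilles, and R. Holte. Sufficient conditions for node expansion in bidirectional heuristic search. In *ICAPS*, 2017.
6. N. Flerova, R. Marinescu, and R. Dechter. Searching for the M best solutions in graphical models. *Journal of Artificial Intelligence Research*, 55:889–952, 2016.
7. B. Haeupler, R. Hladík, V. Rozhoň, R. E. Tarjan, and J. Tětek. Bidirectional Dijkstra's algorithm is instance-optimal. In *SOSA*, 2025. Revised version: arXiv:2410.14638.
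8. P. E. Hart, N. J. Nilsson, and B. Raphael. A formal basis for the heuristic determination of minimum cost paths. *IEEE Transactions on Systems Science and Cybernetics*, 4(2):100–107, 1968.
9. R. C. Holte and S. Zilles. On the optimal efficiency of cost-algebraic A\*. In *AAAI*, 2019.
10. L. Mérő. A heuristic search algorithm with modifiable estimate. *Artificial Intelligence*, 23(1):13–27, 1984.
11. M. Mohri and M. Riley. An efficient algorithm for the n-best-strings problem. In *ICSLP*, 2002.
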